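# The Minkowski Profile of Deep Nonparametric Regression: Sharp Approximation and Statistical Theories for Every Data Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Chen, Wang, Liao and Zhao (2023) bound the errors of deep ReLU networks through the effective Minkowski dimension, which counts the cubes of one size needed to cover most of the input distribution $P$. We show that a single size can give the wrong exponent, and we identify the right quantity: a multiscale version $e_q(m)$, called the Minkowski profile. For every $P$ on $\mathbb R^d$, networks of width $W$, depth $L$ and bounded weights approximate the Hölder ball in $L^q(P)$ at the rate $e_q(W^2L^2\log W)$. The upper and lower bounds match up to factors polynomial in $d$ and a remainder, which is exponentially small in $L\log W$ when $P$ has a finite moment of some positive order. For all such designs, one penalized network estimator attains every minimax rate of the form $n^{-a}\log^b n$, $a<1$, with no logarithmic loss. We compute the profile of Gaussian, multifractal and heavy-tailed designs. In the last two cases the gain over the effective Minkowski dimension can be a power of $n$.

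## 1 Introduction

Deep networks are routinely fitted to images, sound and text, whose dimension $d$ runs into the thousands. Classical theory does not predict their success: the minimax squared error for a $\beta$-Hölder function on the cube is $n^{-2\beta/(2\beta+d)}$ (Stone, 1982).

One explanation is that data occupy a small part of the space. Chen et al. (2022) replace $d$ by the dimension of a supporting manifold, and Nakada and Imaizumi (2020) by the Minkowski dimension of the support. Zhang et al. (2023) only require that $r^{-p}$ cubes of side $r$ cover all but a mass $\tau$ of $P$. They obtain squared approximation error $O(r^{2\beta}+\tau)$ with $O(r^{-p})$ weights, and regression risk $O(r^{2\beta}+\tau+r^{-p}\log(1/r)/n)$. Chakraborty and Bartlett (2024) use the same covering numbers with $\tau=r^{2\beta}$.

Two recent papers sharpen the network size. Nagler and Langer (2026) treat a set covered by $r^{-p}$ cubes with any width and depth satisfying $W^2L^2\log W\gtrsim r^{-p}\log(1/r)$, and obtain the risk $(\log n/n)^{2\beta/(2\beta+p)}$. For the full cube, Nagler (2026) proves the exact approximation rate $(W^2L^2\log W)^{-\beta/d}$ and a regression rate without logarithms.

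These results use one resolution throughout the region they keep, and they do not determine the rate for a given $P$. We determine it by allowing a different discarded mass at each resolution. Our contributions are as follows.

1. We give matching upper and lower approximation bounds for every distribution, smoothness, width and depth (Theorem 1). We assume no density, bounded support or dimension.
2. We compare the risk of network least squares with the minimax risks of the same design, with no logarithmic factor in the leading term (Theorem 2).
3. We compute the rate for every Gaussian design, and exhibit designs on which single-scale bounds lose a power of $n$ (Theorems 3 and 4).

The proofs rest on two ingredients. One is a network that evaluates a piecewise polynomial on an arbitrary dyadic forest, using a number of bits per cube that does not depend on the cube's size or location. The other is a lower bound on the entropy of the Hölder ball in $L^q(P)$ for arbitrary $P$.

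Section 2 sets up the problem, Section 3 states the main theorems, and Section 4 treats specific designs. Section 5 outlines the proofs and credits the techniques, and Section 6 discusses limitations. The appendices give complete proofs.

**Notations.** We write $\|x\|$ for the $\ell^\infty$ norm, $B(x,r)$ for its closed balls, and $t_+=\max(t,0)$. A dyadic cube $Q$ of level $j\ge0$ is half-open, with side $\ell_Q=2^{-j}$ and lower corner $y_Q$. The positive constants $C,c$ may change from line to line and depend only on $\beta$ and $d$. For fixed $\beta$, both $C$ and $1/c$ are at most polynomial in $d$.

## 2 Background

We observe $y_i=f^*(x_i)+\xi_i$ for $i=1,\dots,n$. The $x_i$ are i.i.d. from a Borel probability measure $P$ on $\mathbb R^d$. The noises are i.i.d., independent of the $x_i$, centered, and sub-Gaussian with variance proxy $\sigma^2$. The risk of $\hat f$ is $\mathbb E\|\hat f-f^*\|^2_{L^2(P)}$.

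Let $N_r(S)$ be the least number of closed axis-parallel cubes of side $r$ that cover $S$, with $N_r(\emptyset)=0$. Zhang et al. (2023) define their dimension through
$$N(r;\tau)=\min\{N_r(S):P(S^c)\le\tau\}.$$
With $m$ cubes, the best error bound available from this quantity is
$$e^{\rm one}(m)=\inf\{(r^{2\beta}+\tau)^{1/2}:N(r;\tau)\le m\}.$$
We instead spread the $m$ cubes over all scales.

**Definition 1 (Minkowski profile).** For $\beta>0$, $1\le q<\infty$ and $m\ge0$, let
$$e_q(m)=\inf\Big\{\Big(\sum_{j\ge0}2^{-jq\beta}P(S_j^c)\Big)^{1/q}:\ \sum_{j\ge0}N_{2^{-j}}(S_j)\le m\Big\},$$
where the $S_j$ are Borel sets. Equivalently, $e_q(m)^q$ is the infimum of $\sum_j2^{-jq\beta}\tau_j$ subject to $\sum_jN(2^{-j};\tau_j)\le m$.

**Definition 2 (Hölder ball).** Let $k=\lceil\beta\rceil-1$. For $f\in C^k(\mathbb R^d)$ put
$$\|f\|_{(\beta)}=\max\Big\{\max_{|\alpha|\le k}\sup_x|\partial^\alpha f(x)|,\ \max_{|\alpha|=k}\sup_{x\ne x'}\frac{|\partial^\alpha f(x)-\partial^\alpha f(x')|}{\|x-x'\|^{\beta-k}}\Big\}.$$
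Let $\mathcal H^\beta=\{f:\|f\|_{(\beta)}\le1\}$. Throughout, $f^*\in\mathcal H^\beta$.

**Definition 3 (Network classes).** The depth of a ReLU network is its number of hidden layers, and its width is the size of the largest one. In both classes below, the output is clipped to $[-1,1]$.

- $\mathcal F(W,L)$, for integers $W\ge2$ and $L\ge1$, consists of the networks of width at most $W$ and depth at most $L$, with all weights and biases in $[-1,1]$.
- $\mathcal F^*(K,L)$ consists of the networks of depth at most $L$ with at most $K$ nonzero weights and biases, of arbitrary magnitude.

The second class contains the sparse class of Zhang et al. (2023), whatever its weight bound. We write
$$m(W,L)=W^2L^2\log_2W,\qquad \mathcal E_q(\mathcal F)=\sup_{f\in\mathcal H^\beta}\inf_{g\in\mathcal F}\|f-g\|_{L^q(P)}.$$

## 3 Approximation and Generalization Theory

We first determine the approximation error and then derive its statistical consequences.

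**Theorem 1 (Approximation by deep networks).** For every $\beta>0$ there are integers $C_1$, at most polynomial in $d$, and $C_2$, independent of $d$, such that the following holds for all $P$, $q\in[1,\infty)$, $W\ge2$ and $L\ge1$. Put $m=m(W,L)$ and $\Delta=W^{-L}+P(\|x\|>W^L)^{1/q}$.

(i) $\mathcal E_q(\mathcal F(C_1W,C_2dL))\le C\,e_q(m)+C\Delta$.

(ii) $\mathcal E_q(\mathcal F(W,L))\ge c\,e_q(Cm)-2\Delta$.

(iii) For $K\ge2$ and $0<\delta\le1/2$,
$$\mathcal E_q(\mathcal F^*(K,L))\ge c\,e_q(Cqm^*)-\delta,\qquad m^*=K\min\{K+\log(1/\delta),\ L\log(K/\delta)\}.$$

**Relation to single-scale bounds.** Suppose $r\le1/2$, $N_r(S)\le r^{-p}$, $P(S^c)\le\tau$ and $S\subset[-R_S,R_S]^d$. Take $S_j=S$ when $2^{-j}\ge r$, and $S_j=\emptyset$ otherwise. Then (i) gives squared $L^2(P)$ error $C(r^{2\beta}+\tau)$ as soon as
$$m(W,L)\ge r^{-p}\log_2(2/r)\quad\text{and}\quad W^L\ge R_S+r^{-\beta}.$$
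For fixed $p$ and $R_S$, a bounded $L$ recovers the $O(r^{-p})$ weights and depth $O(d)$ of Zhang et al. (2023). A general $L$ recovers the size in Nagler and Langer (2026). If $N_r(S)\lesssim r^{-p}$ holds at all scales $r\le1$, the sum in Definition 1 is geometric and the logarithm disappears.

**Optimality for each distribution.** Parts (ii) and (iii) concern the given $P$, rather than the hardest member of a family. Up to constants and $\Delta$, no other notion of intrinsic dimension can therefore give a better bound for $\mathcal F(W,L)$.

For a nonempty set $\mathcal M$ of pairs $(W,L)$, let $\hat f_{\mathcal M}$ be a measurable minimizer of
$$\frac1n\sum_{i=1}^n(g(x_i)-y_i)^2+\operatorname{pen}(W,L)$$
over $(W,L)\in\mathcal M$ and $g\in\mathcal F(W,L)$. Here
$$\operatorname{pen}(W,L)=4(1+\sigma^2)(C_*d^2+1)\,m(W,L)/n,$$
and $C_*$ is the absolute constant of Lemma 8. If $\mathcal M$ has one element, this is ordinary least squares. We write $\hat f_R$ when $\mathcal M=\{(W,L):W^L\ge R\}$. This estimator uses neither $P$ nor $\beta$.

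Let $\mathcal R_i$ be the minimax risk over $\mathcal H^\beta$ from $i$ observations with noise $N(0,\sigma^2)$, $\sigma>0$, where the estimators may know $P$. The sequence is nonincreasing, and $\mathcal R_0=1$.

**Theorem 2 (Generalization error).** The following holds for every $P$ and $n\ge2$.

(i) With $m=m(W,L)$, least squares over $\mathcal F(C_1W,C_2dL)$ has risk at most
$$C\,e_2(m)^2+C(1+\sigma^2)\Big\{\frac mn+W^{-L}+P(\|x\|>W^L)\Big\}.$$

(ii) Put $\Psi_n=\inf_{m\ge0}\{e_2(m)^2+m/n\}$. For $R\ge n$, the risk of $\hat f_R$ is at most
$$C(1+\sigma^2)\Big\{\Psi_n+\frac{\log^2R}{n}+P(\|x\|>R)\Big\}.$$

(iii) $\displaystyle\Psi_n\le C(1+\sigma^{-2})\,\frac1n\sum_{i=0}^{n-1}\mathcal R_i$.

Averaging preserves the order of any polynomial rate slower than $1/n$. This gives the first part of the next result.

**Corollary 1 (Exact rates).** Suppose the noise is $N(0,\sigma^2)$ and $\int\|x\|^\nu dP<\infty$ for some $\nu>0$. Implied constants may depend on $P$, $\beta$, $\sigma$ and the stated exponents.

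(a) If $\mathcal R_n=O(n^{-a}\log^bn)$ with $0\le a<1$ and $b\in\mathbb R$, then $\hat f_R$ with $R=n^{1+\log n}$ has risk $O(n^{-a}\log^bn)$.

(b) Suppose $e_2(m)\asymp m^{-\beta/p}$ as $m\to\infty$, for some $p>0$. There are $W_0,L_0$ such that, for all $W\ge W_0$ and $L\ge L_0$,
$$\mathcal E_2(\mathcal F(W,L))\asymp(W^2L^2\log W)^{-\beta/p}.$$
If also $m(W,L)\asymp n^{p/(2\beta+p)}$, least squares over $\mathcal F(W,L)$ has worst-case risk of order $n^{-2\beta/(2\beta+p)}\asymp\mathcal R_n$. Over all depths and weight magnitudes, the least number of nonzero parameters that achieves accuracy $\epsilon$ is of order $\epsilon^{-p/(2\beta)}$.

## 4 Application to Gaussian and Other Random Designs

We begin with the example of Zhang et al. (2023). Let $\Sigma$ have eigenvalues $\lambda_1^2\ge\dots\ge\lambda_d^2$, with $\lambda_i\ge0$ and arbitrary eigenvectors. Define
$$\Pi(r)=\prod_{i=1}^d\max\{1,\lambda_i/r\},\qquad M_J=\sum_{j=0}^J\Pi(2^{-j}).$$

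**Theorem 3 (Gaussian design).** For $P=N(0,\Sigma)$ and every integer $J\ge0$,
$$e_2(2M_J)\le C2^{-J\beta},\qquad e_2(M_J/3)\ge c2^{-J\beta}.$$
If $\lambda_i\le e^{-\theta i}$ for some $\theta>0$, then $\hat f_R$ with $R=n$ has risk at most
$$C_{\beta,\theta}\,C(1+\sigma^2)\exp\big(-2\beta\sqrt{2\theta\log n}\big).$$

The exponent in Zhang et al. (2023) is asymptotically $-2\beta(1-\eta)\sqrt{\theta\log n}$, with $\eta>0$ arbitrary. Related minimax rates for infinite-dimensional inputs are studied by Adcock et al. (2025) and Liu (2026). For a fixed nonsingular $\Sigma$, we have $M_J\asymp2^{Jd}$. Corollary 1 then applies with $p=d$, so the unbounded support costs no logarithm.

For other designs, using several scales changes the power of $n$.

**Theorem 4 (Polynomial gains).** Implied constants may depend on $P$ and $\beta$.

(a) Let all binary digits of all coordinates of $x\in[0,1]^d$ be i.i.d. Bernoulli$(a)$, with $0<a<1/2$. Let $s\in(0,1)$ solve $(a^s+(1-a)^s)^d=4^{\beta s}$. Then
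$$e_2(m)\asymp m^{-\beta/p},\qquad p=\frac{2\beta s}{1-s}<d.$$
If $4a(1-a)\ge2^{-4\beta/d}$, however, $e^{\rm one}(m)\gtrsim m^{-\beta/d}$.

(b) Let $P$ have a density of order $(1+\|x\|)^{-d-\nu}$, with $0<\nu\ne2\beta$. Then $e_2(m)\asymp m^{-\beta/p}$ and $e^{\rm one}(m)\gtrsim m^{-\beta/p'}$, where
$$p=d\max\{1,2\beta/\nu\},\qquad p'=d(1+2\beta/\nu).$$

For example, take $d=\beta=1$ and $a=1/50$ in (a). A single scale cannot give a risk bound below the order $n^{-2/3}$, while the exact rate is $n^{-(1-s)}\approx n^{-0.76}$.

The exponent $p$ in (a) is the quantization dimension of order $2\beta$ (Graf and Luschgy, 2000). That a moment condition can preserve the classical rate, as in (b) with $\nu>2\beta$, is known for kernel estimators (Kohler et al., 2009). Nguyen et al. (2026) obtain the classical rate up to logarithms with networks, under exponential tails and Sobolev smoothness at most one.

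## 5 Proof Sketch

### 5.1 Proof Sketch of Theorem 1

The upper bound follows from a pointwise statement, proved in Appendix A.

**Lemma 1 (Approximation at variable resolution).** Put $w=\lceil L\log_2W\rceil$ and $J=\lceil w/\beta\rceil$. Let $[-2^w,2^w]^d\supset S_0\supset\dots\supset S_J$ satisfy $\sum_jN_{2^{-j}}(S_j)\le W^2Lw$. For every $f\in\mathcal H^\beta$ there is $g\in\mathcal F(C_1W,C_2dL)$ with $|g-f|\le C2^{-j\beta}$ on $S_j$ for all $j\le J$.

The construction has five steps.

**Step 1. Shifting the grid.** A random shift turns the covers into a dyadic forest at a cost of a factor $3$. A median handles the cube boundaries, as in Lu et al. (2021) and Nagler (2026).

**Step 2. Integer corrections.** Each cube stores a bounded integer correction to the polynomial of its parent. Coding by corrections goes back to Kolmogorov and Tikhomirov (1959), and on trees to Birman and Solomyak (1967) and Cohen et al. (2001). Yarotsky and Zhevnerchuk (2020) use corrections in networks, and Liu, Cheng and Liao (2024) use adaptive trees.

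**Step 3. Hashing the roots.** A random binary trie joins the forest into one tree of comparable size. The locations of the roots need not be stored.

**Step 4. Forming blocks.** We divide the inputs into $O(W^2L)$ blocks, each of which involves only $O(w)$ nodes. Storing a block in one weight follows Yarotsky (2018) and Vardi et al. (2022).

**Step 5. Running a tour.** The depth-first tour of a subtree is a short description of it, as in succinct data structures (Jacobson, 1989). We observe that each move of the tour acts affinely on the local monomials. The network can therefore execute about $\log W$ moves in a constant number of layers.

The lower bounds follow from the next lemma, proved in Appendix B.

**Lemma 2 (Entropy lower bound).** If $m\ge1$ and $\mathcal G$ is a set of at most $e^m$ bounded measurable functions, then $\mathcal E_q(\mathcal G)\ge c\,e_q(96m/\beta)$.

The proof uses a local radius of the kind in Schmidt-Hieber and Zamolodtchikov (2024), and a greedy selection of balls as in Mettu and Plaxton (2003). Nested bumps account for the number of cubes in Definition 1, and disjoint bumps account for the discarded mass. Related dyadic counts are used for the exponents of Sobolev widths by Kesseböhmer and Niemann (2022).

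### 5.2 Proof Sketch of Theorem 2

Parts (i) and (ii) combine Theorem 1 with an oracle inequality of standard type, proved in Appendix C.

**Lemma 3 (Oracle inequality).** If $W^L\ge R\ge1$ for all $(W,L)\in\mathcal M$, the risk of $\hat f_{\mathcal M}$ is at most
$$4\inf_{(W,L)\in\mathcal M}\{\mathcal E_2(\mathcal F(W,L))^2+\operatorname{pen}(W,L)\}+40(1+\sigma)\{R^{-1}+P(\|x\|>R)\}.$$

For part (iii), we bound the entropy of $\mathcal H^\beta$ by the cumulative minimax risk, following Haussler and Opper (1997) and Yang and Barron (1999). Lemma 2 converts this into a bound on the profile.

## 6 Discussion and Conclusion

The covering numbers introduced by Zhang et al. (2023), once summed over scales, determine how well ReLU networks approximate Hölder functions under a given distribution. They also give regression rates without logarithmic loss.

Some limitations remain.

- A remainder is needed in Theorem 1(ii): a point mass has zero approximation error but a positive profile. We do not resolve errors below $\Delta$.
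- The constants are polynomial in $d$, so logarithmic rates in growing dimension are not determined.
- The average in Theorem 2(iii) can be of larger order than $\mathcal R_n$, for instance when $\mathcal R_n\asymp1/n$.
- When $\log L\gg\log W\gg1$, we do not know whether unbounded weights improve the rate. Nagler (2026) lists this as open for the cube.
- The estimators are global minimizers. We make no claim about training algorithms.

## Appendix A. Proof of Theorem 1(i)

In this appendix $O(\cdot)$ hides constants that depend on $\beta$ only, and $w,J$ are as in Lemma 1.

### A.1 Network modules

Regard a bias as the weight of an edge from a constant input. A *module* is a network, possibly with several outputs, such that:

- its width is at most $CW$ and its depth is $O(dL)$;
- all its weights are at most $2^{O(dw)}$ in absolute value;
- on each directed path, all but $O(1)$ weights are at most $W^{O(1)}$ in absolute value.

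We call the exceptional weights *large*. A value passes through a layer as $t=t_+-(-t)_+$. Hence $C$ modules in parallel, or $O(1)$ modules in series, form a module. We use
$$\operatorname{gate}(v,\pi)=(v-\pi)_+-(-v-\pi)_+,$$
which equals $v$ if $\pi=0$ and equals $0$ if $\pi\ge|v|$.

The next four lemmas adapt known devices: trading weight size for depth (Ou et al., 2024), sawtooth squaring (Yarotsky, 2017), two-level interpolation (Lu et al., 2021), multi-bit extraction (Bartlett et al., 2019) and Cantor-type codes (Siegelmann and Sontag, 1995).

**Lemma 4 (Rescaling).** The clipped output of a scalar module belongs to $\mathcal F(CW,O(dL))$.

*Proof.* For a neuron $v$, let $\gamma_v$ be the largest product of the numbers $\max(1,|\text{weight}|)$ along a path ending at $v$. Put $\gamma=1$ at the inputs. All these numbers, including the one at the output, are at most $W^{L'}$ for an integer $L'=O(dL)$.

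Divide each hidden neuron by $\gamma_v$ and the output by $W^{L'}$. By positive homogeneity, a weight $a$ on an edge $u\to v$ becomes at most $|a|\gamma_u/\gamma_v\le1$ in absolute value.

Now append $L'$ layers. The first holds $W$ copies each of the positive and negative parts of the output. Each later neuron sums the $W$ copies of its own part. The difference of the two final sums restores the factor $W^{L'}$. ∎

**Lemma 5 (Digits and monomials).** Let $h=O(dw)$.

(a) Let $\delta\ge2^{-O(dw)}$ and $|a_j|\le2^{O(dw)}$. A module computes $\sum_{j=1}^ha_j\operatorname{bit}_j(t)$ at every $t\in[0,1)$ lying at least $\delta$ below the next multiple of $2^{-h}$. Here $\operatorname{bit}_j$ is the $j$th binary digit.

(b) For $|\gamma|\le k$, a module with values in $[0,1]$ approximates $u^\gamma$ on $[0,1]^d$ within $2^{-h}$.

*Proof.* Let $\Lambda(t)=\operatorname{dist}(t,\mathbb Z)$. We first show that a module computes any sum $\sum_{j<h}a_j\Lambda(2^jt)$ on $[0,1]$. Put $b=\lfloor\log_2W\rfloor$, $t_0=t$, and $t_i=\Lambda(2^{ib}t)$ for $i\ge1$. For $0\le l\le b$,
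$$\Lambda(2^{ib+l}t)=\Lambda(2^lt_i).$$
The right side is a linear combination of the neurons $(t_i-v2^{-b-1})_+$, $0\le v<2^{b+1}$, with coefficients at most $2^{b+1}$. Thus one layer yields $t_{i+1}$ and $b$ more terms, which we add to a running sum. The depth is $O(1+h/b)=O(dL)$, and only edges entering the running sum are large.

Part (a) follows from the identity
$$\operatorname{bit}_j(t)=\frac12-\frac{\Lambda(2^{j-1}(t+\delta))-\Lambda(2^{j-1}t)}{2^j\delta}.$$
For (b), truncate the series $t^2=t-\frac12\sum_{j\ge0}4^{-j}\Lambda(2^jt)$ after $h+k+2$ terms. Form products by $st=2((s+t)/2)^2-(s^2+t^2)/2$, clipping each to $[0,1]$. At most $k$ products are needed, and their errors add. ∎

**Lemma 6 (Table).** Let $\phi(\kappa)=\sum_iv_i\mathbf 1\{\kappa\ge p_i\}$ have at most $27W^2L$ terms, with $|v_i|\le1$ and integers $0\le p_i\le2^{O(dw)}$. A module computes $\phi$ at all integers $\kappa$.

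*Proof.* Split the sum into $27L$ parts of $W^2$ terms, padding with zero terms. Index one part by $(g,i)\in\{1,\dots,W\}^2$, with thresholds nondecreasing in lexicographic order.

Since $\mathbf 1\{\kappa\ge p\}=(\kappa-p+1)_+-(\kappa-p)_+$, one layer computes all $\chi_g=\mathbf 1\{p_{g,1}\le\kappa<p_{g+1,1}\}$, where $p_{W+1,1}=\infty$. The part equals
$$\sum_g\chi_g\sum_{g'<g}\sum_iv_{g',i}+\sum_i\operatorname{gate}\Big(\sum_g\chi_gv_{g,i},\ \Big(\sum_g\chi_gp_{g,i}-\kappa\Big)_+\Big).$$
This takes three layers of width $O(W)$. Evaluate the parts in succession, carrying $\kappa$ and a running sum. A directed path enters at most one part. ∎

**Lemma 7 (Executing a word).** Let $\Phi_0,\dots,\Phi_{A-1}$ be affine self-maps of $\mathbb R^{O(1)}$ with coefficients $O(1)$, where $2\le A=O(1)$. Let $\phi$ be a scalar network of size $O(1)$ with weights at most $2^{O(dw)}$, and let $T=O(dw)$. For $\omega\in\{0,\dots,A-1\}^T$ and $\|s_0\|\le1$, put
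$$\langle\omega\rangle=\sum_t2\omega_t(2A)^{-t}\in[0,1),\qquad s_t=\Phi_{\omega_t}s_{t-1}.$$
A module maps every such pair $(\langle\omega\rangle,s_0)$ to $\sum_{t=1}^T\phi(s_t)$.

*Proof.* Put $b=\max\{1,\lfloor\log_AW\rfloor\}$. We process $b$ letters per round, and possibly fewer in the last round. For a word $\nu$ of length $h\le b$, let
$$t_\nu=(2A)^h(\langle\omega\rangle-\langle\nu\rangle),\qquad\pi_\nu=(-t_\nu)_++(t_\nu-1)_+.$$
The number $t_\nu$ is an even integer plus the code of $\omega_{h+1}\omega_{h+2}\cdots$. That integer vanishes exactly when $\nu$ is a prefix of $\omega$. So $\pi_\nu=0$ for a prefix, and $\pi_\nu\ge\max\{1,|t_\nu|/2\}$ otherwise.

Let $\Phi_\nu$ be the composition of the maps along $\nu$, and let $U'=2^{O(T)}$ bound all states reachable in $T$ steps. With gates applied coordinatewise,
$$s_h=\sum_{|\nu|=h}\operatorname{gate}(\Phi_\nu s_0,U'\pi_\nu),\qquad\langle\omega_{b+1}\omega_{b+2}\cdots\rangle=\sum_{|\nu|=b}\operatorname{gate}(t_\nu,2\pi_\nu).$$
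Add $\phi(s_1),\dots,\phi(s_b)$ to a running sum and repeat with the remaining word.

There are at most $2A^b=O(W)$ words $\nu$. Each of the $O(dL)$ rounds therefore has width $O(W)$ and depth $O(1)$. The coefficients of $t_\nu$ and $\Phi_\nu$ are $W^{O(1)}$. Large weights occur only in passing from the code to the state, or from the state to the sum. No edges lead back, so a path has $O(1)$ large weights. ∎

### A.2 Proof of Lemma 1

We may assume $S_0\ne\emptyset$.

**Step 1. Shifting the grid.** For $s\in[0,1)^d$, put
$$\psi(x)=s+\frac{x+2^w\mathbf 1}{2d},\qquad\tilde S_j=\psi(S_j)+[0,2^{-J}/(2d)]^d\subset[0,2^{w+1})^d.$$
Let $\mathcal T$ consist, for $0\le j\le J$, of the dyadic cubes of level $j$ that meet $\tilde S_j$. It contains the parent of each of its cubes of positive level.

The set $\tilde S_j$ is covered by $N_{2^{-j}}(S_j)$ cubes of side $2^{-j}/d$. If $s$ is uniform, each of them meets $(1+1/d)^d<3$ dyadic cubes of level $j$ on average. Fix $s$ with $|\mathcal T|\le3W^2Lw$. The function $F=f\circ\psi^{-1}$ satisfies $\|F\|_{(\beta)}\le(2d)^\beta$.

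Let $\eta=2^{-J-w}/(4d^2)$. Call $y\in\tilde S_0$ *regular* if each coordinate is at distance at least $\eta/2$ from $2^{-J}\mathbb Z$. We will construct a module $g_0$ such that
$$|g_0(y)-F(y)|\le C2^{-j\beta}\quad\text{for all regular }y\in\tilde S_j,\ j\le J.\tag{1}$$

To see that this suffices, let $x\in S_j$. The points $\psi(x)+i\eta\mathbf 1$, $0\le i\le2d$, lie in $\tilde S_j$. At each of them, $F$ differs from $f(x)$ by at most
$$C2^{-(J+w)\min(\beta,1)}\le C2^{-w}\le C2^{-J\beta}.$$
Each coordinate violates regularity for at most one $i$, so at least $d+1$ of the points are regular. The median of the $2d+1$ values of $g_0$ is therefore within $C2^{-j\beta}$ of $f(x)$. Odd–even transposition sorting computes the median with width and depth $O(d)$ and bounded weights. Lemma 4 then gives the required network.

**Step 2. Integer corrections.** For a dyadic cube $Q$, put $u_Q(y)=(y-y_Q)/\ell_Q$. Let $p^-$ be the polynomial assigned to its parent, with $p^-=0$ at level zero. Define
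$$c_{Q,\alpha}=\Big\lfloor\frac{\partial^\alpha(F-p^-)(y_Q)}{\alpha!\,\ell_Q^{\beta-|\alpha|}}\Big\rfloor,\qquad p_Q=p^-+\ell_Q^\beta\sum_{|\alpha|\le k}c_{Q,\alpha}u_Q^\alpha.$$
Then $|\partial^\alpha(F-p_Q)(y_Q)|\le\alpha!\,\ell_Q^{\beta-|\alpha|}$. The derivatives of $p_Q$ of order $k$ are constant, so Taylor's formula gives
$$|\partial^\alpha(F-p_Q)|\le C'\ell_Q^{\beta-|\alpha|}\ \text{ on }Q,\qquad C'=k!(d+1)^k+d^k(2d)^\beta,$$
for $|\alpha|\le k$. Applying this to the parent, or using the norm of $F$ at level zero, shows that $|c_{Q,\alpha}|\le2^\beta C'+1$.

For $y\in\tilde S_j$, the sum of the corrections over all cubes of $\mathcal T$ containing $y$ equals $p_Q(y)$ for a cube of level at least $j$. It is thus within $C'2^{-j\beta}$ of $F(y)$. Separating the monomials and writing the integers as sums of signs, we split it into at most $C$ functions
$$G(y)=\sum_{Q\in\mathcal T:\,y\in Q}c_Q\,\ell_Q^\beta\,u_Q(y)^\alpha,\qquad c_Q\in\{-1,0,1\}.\tag{2}$$
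For (1), it suffices to compute each such $G$ within $2^{-w}$ at regular points. Fix one of them.

**Step 3. Hashing the roots.** Let $Z$ be the set of lower corners of the unit cubes in $\mathcal T$. Put $M=|Z|$ and $I=\lceil2\log_2M\rceil+2=O(w)$. Choose $a_0\in[0,1)$ and $a\in[0,1)^d$ independently and uniformly. The fractional parts $h(z)=\{a_0+a^\top z\}$, $z\in Z$, are uniform and pairwise independent.

Call a dyadic subinterval of $[0,1)$ *crowded* if it contains $h(z)$ for at least two $z$. The expected number of crowded intervals is at most $\sum_{i\ge0}\min\{2^i,M^22^{-i}\}\le4M$. The following properties fail with probabilities at most $1/2$, $1/8$ and $1/8$, respectively:

- at most $8M$ intervals are crowded;
- no interval of level $I$ is crowded;
- every $h(z)$ is at least $2^{-I}/(8M)$ below the next multiple of $2^{-I}$.

Fix $a_0,a$ with all three properties. Let $D_z$ be the largest uncrowded dyadic interval containing $h(z)$. The crowded intervals and the $D_z$ form a binary tree with leaves $D_z$. Identify $D_z$ with the cube $z+[0,1)^d$ and attach its descendants in $\mathcal T$. The resulting tree has at most $27W^2Lw$ nodes and height at most $I+J$.

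For regular $y$, define two binary strings. The first consists of the first $I$ digits of $h(\lfloor y\rfloor)$. The second interleaves the first $J$ digits of $\{y_1\},\dots,\{y_d\}$ and has length $dJ$. Let $\theta(y)$ and $\mu(y)$ be the midpoints of the dyadic intervals specified by these strings. Let the *key* $\kappa(y)$ be the integer whose binary expansion is their concatenation.

By Lemma 5(a) applied to $2^{-w-1}y_l$, a module computes $\lfloor y\rfloor$, $\{y\}$ and $\mu(y)$. A second application, to $2^{-h_0}(a_0+a^\top\lfloor y\rfloor)$ with $h_0=w+1+\lceil\log_2d\rceil$, gives $\theta(y)$ and hence $\kappa(y)$. Regularity and the third property above supply the required margins.

Assign to each node $v$ two dyadic intervals $(D_v,E_v)$. A crowded interval $D$ receives $(D,[0,1))$. A cube $Q\subset z+[0,1)^d$ of level $j$ receives $D_z$ and the interval specified by the $dj$ interleaved digits of $y_Q-z$. Say that $y$ *visits* $v$ if $\theta(y)\in D_v$ and $\mu(y)\in E_v$. A regular point visits a cube exactly when it belongs to that cube. The nodes it visits form a path from the root.

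**Step 4. Forming blocks.** Let $\Omega$ be the set of keys of regular points, and $\Omega_v$ the keys of those visiting $v$. Each $\Omega_v$ consists of the keys with a given binary prefix, so it is an interval of the ordered set $\Omega$. Discard nodes with $\Omega_v=\emptyset$.

List the numbers $\min\Omega_v$ in increasing order, with multiplicity. Use the entries in positions $1,w+1,2w+1,\dots$ as cut points. They divide $\Omega$ into at most $27W^2L$ blocks $\Omega\cap[p,p')$, the last with $p'=\infty$.

If $\Omega_v$ meets such a block, then either $p\in\Omega_v$ or $p<\min\Omega_v<p'$. At most $I+J+1$ nodes are of the first kind, and fewer than $w$ are of the second. So the nodes visited by a block form a subtree that contains the root and has $O(w)$ nodes.

**Step 5. Running a tour.** We traverse this subtree depth first, maintaining a state $(\theta,\mu,(z_\gamma)_{\gamma\le\alpha},o)$ of dimension at most $2^k+3$. At a node $v$:

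- $\theta$ and $\mu$ are the images of $\theta(y)$ and $\mu(y)$ under the increasing affine maps taking $D_v$ and $E_v$ onto $[0,1)$;
- $z_\gamma=\ell^\beta u^\gamma$, where $\ell=\ell_Q$ and $u=(\{y\}-\{y_Q\})/\ell_Q$ at a cube $Q$, while $\ell=1$ and $u=\{y\}$ at a crowded interval.

Note that $u=u_Q(y)$ when $y\in Q$. The coordinate $o$ holds the current output and is initially zero.

Descending from a crowded interval is the instruction $\theta\leftarrow2\theta-e$, with $e\in\{0,1\}$. To descend from a cube, we perform, for $l=1,\dots,d$ and the appropriate digit $e$, the instruction
$$\mu\leftarrow2\mu-e,\qquad u_l\leftarrow2u_l-e,$$
and then the instruction $z\leftarrow2^{-\beta}z$. By the binomial formula, the change of $u_l$ acts linearly and invertibly on $(z_\gamma)$. It acts as the identity unless $\alpha_l>0$, so at most $2(k+1)$ distinct maps arise this way.

To ascend, we apply the inverse instructions in reverse order. All these instructions set $o=0$. On first reaching a cube $Q$, we also execute $o\leftarrow c_Qz_\alpha$.

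Each tour is thus a word over $O(1)$ affine maps with coefficients $O(1)$. Pad the words to a common length $T=O(dw)$ with the instruction $o\leftarrow0$. For the tour of the block containing $\kappa(y)$, formula (2) becomes
$$G(y)=\sum_{t=1}^To_t\,\mathbf 1\{\theta_t,\mu_t\in[0,1)\}.$$
Because we started from midpoints, $\theta_t$ and $\mu_t$ stay at distance at least $2^{-I-dJ-1}$ from the integers. Also $|o_t|\le2^{O(T)}$. For a suitable $U=2^{O(dw)}$, the $t$th term therefore equals
$$\operatorname{gate}\Big(o_t,\ U\big[(-\theta_t)_++(\theta_t-1)_++(-\mu_t)_++(\mu_t-1)_+\big]\Big).$$

Lemma 6 maps $\kappa(y)$ to the code of its tour, and Lemma 7 evaluates the sum. Lemma 5(b) supplies the initial values $z_\gamma=\{y\}^\gamma$ within $2^{-h}$. This error does not affect $\theta_t$ or $\mu_t$, and it changes the sum by at most $2^{O(T)-h}$. A suitable $h=O(dw)$ makes the change at most $2^{-w}$. This proves (1) and Lemma 1. ∎

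### A.3 Bounding the approximation error

Let $(S_j)$ be admissible for $e_q(m)$. Since $m\le W^2Lw$, Lemma 1 applies to the sets $[-W^L,W^L]^d\cap S_0\cap\dots\cap S_j$. Considering the first $j$ with $x\notin S_j$, we obtain for every $x$
$$|g(x)-f(x)|\le C\max_{j\ge0}2^{-j\beta}\mathbf 1\{x\notin S_j\}+C2^{-J\beta}+2\cdot\mathbf 1\{\|x\|>W^L\}.$$
Take $L^q(P)$ norms, use $2^{-J\beta}\le W^{-L}$, and take the infimum over $(S_j)$. ∎

## Appendix B. Proof of Theorem 1(ii) and (iii)

### B.1 Proof of Lemma 2

Put $a=q\beta$. For $t>0$ define
$$\rho(x)=\min\big\{1,\ \inf\{r>0:r^aP(B(x,r))\ge t\}\big\}.$$
We have $\rho\ge\min\{1,t^{1/a}\}$. The inclusion $B(x,r)\subset B(x',r+\|x-x'\|)$ shows that $\rho$ is $1$-Lipschitz. By the definition and right-continuity,
$$r^aP(B(x,r))<t\ \text{ if }r<\rho(x),\qquad\rho(x)^aP(B(x,\rho(x)))\ge t\ \text{ if }\rho(x)<1.\tag{3}$$

The set $E=\{\rho\le1/8\}$ is closed. It is bounded because $P(B(x,1))\ge t$ on $E$. Successively choose $z_i$ to minimize $\rho$ over the compact set
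$$E_i=\{x\in E:\|x-z_l\|\ge8\rho(x)\text{ for all }l<i\},$$
until this set is empty. The points are uniformly separated, so the process stops.

The radii $r_i=\rho(z_i)$ are nondecreasing. Every $x\in E$ lies in some $E_i\setminus E_{i+1}$, and for that $i$,
$$r_i\le\rho(x),\qquad\|x-z_i\|<8\rho(x).\tag{4}$$
Define
$$D_i=\min\{1,\min_{l<i}\|z_i-z_l\|\}\ge8r_i,\qquad n_i=\lceil(D_i/r_i)^{\beta/2}\rceil\ge2,$$
$$H(t)=\sum_i\log n_i,\qquad V(t)=\tfrac12\int(\rho/4)^a\,dP.$$

**Step 1. Bounding the profile.** We show that
$$e_q(24H(t)/\beta)\le C\,V(t)^{1/q}.\tag{5}$$
Take $S_j=\{\rho\le2^{-j}/32\}$. Summing a geometric series gives
$$\sum_j2^{-ja}P(S_j^c)\le\frac{\int(32\rho)^a\,dP}{1-2^{-a}}\le C^qV(t).$$

By (4), $S_j$ lies within $2^{-j}/4$ of $Z_j=\{z_i:r_i\le2^{-j}/32\}$, an initial segment of the sequence. Join each $z_i\in Z_j$ with $D_i<2^{-j}$ to a nearest earlier point. This gives a forest on $Z_j$ whose roots are the points with $D_i\ge2^{-j}$.

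A tree of total length $\lambda$ is traversed by a closed walk of length $2\lambda$. It is therefore covered by at most $1+4\lambda2^j$ sets of diameter at most $2^{-j}/2$. After enlargement by $2^{-j}/4$, each such set fits in a cube of side $2^{-j}$. Hence
$$N_{2^{-j}}(S_j)\le4\sum_{z_i\in Z_j}\min\{1,2^jD_i\}.$$
Summing over $j$, we obtain
$$\sum_jN_{2^{-j}}(S_j)\le4\sum_i\Big(2+\log_2\frac{D_i}{r_i}\Big)\le8\sum_i\log_2\frac{D_i}{r_i}\le\frac{24}\beta H(t).$$
This proves (5).

**Step 2. Nested bumps.** We show that $H(t)>4m$ implies $\mathcal E_q(\mathcal G)\ge c(tm)^{1/q}$.

Let $\varphi$ be a tensor product of smooth one-dimensional cutoffs with values in $[0,1]$, equal to $1$ on $B(0,1/8)$ and supported in $B(0,1/4)$. A derivative of order at most $k+1$ affects at most $k+1$ factors, so $\|\varphi\|_{(\beta)}\le C$. For $\zeta_i\in\{0,\dots,n_i-1\}$, put
$$f_\zeta(x)=c_1\sum_i\zeta_i\,r_i^\beta\,\varphi\big((x-z_i)/D_i\big).$$
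Since $D_i\le1$, the $i$th summand has Hölder norm at most $C(r_i/D_i)^{\beta/2}$.

If the supports of summands $l<i$ meet, then $D_i\le\|z_i-z_l\|\le(D_i+D_l)/4$. This gives $D_i\le D_l/3$, and hence $r_l/D_l\le r_i/(3D_i)$. The norms of the summands whose supports contain a given point therefore add up to at most $C$. A Hölder quotient involves two points, so a suitable $c_1\ge c$ puts all $f_\zeta$ in $\mathcal H^\beta$.

Let $B_i=B(z_i,r_i)$. For $l>i$ we have $\|z_l-z_i\|\ge D_l$ and $r_i\le r_l\le D_l/8$. Thus $B_i$ misses $B(z_l,D_l/4)$, which contains $B_l$. On $B_i$, the function $f_\zeta$ consequently equals $c_1r_i^\beta\zeta_i$ plus a function determined by $\zeta_1,\dots,\zeta_{i-1}$.

Fix $g\in\mathcal G$. Given those earlier digits, let $\hat\zeta_i$ be a value of $\zeta_i$ minimizing $\int_{B_i}|f_\zeta-g|^qdP$. The triangle inequality and (3) give
$$\|f_\zeta-g\|_{L^q(P)}^q\ge(c_1/2)^q\,t\,Y,\qquad Y=\sum_i|\zeta_i-\hat\zeta_i|.$$
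Choose the $\zeta_i$ independently and uniformly. Since $\sum_{v\in\mathbb Z}e^{-2|v|}<\sqrt2$ and $n_i\ge2$,
$$\mathbb E\big[e^{-2|\zeta_i-\hat\zeta_i|}\mid\zeta_1,\dots,\zeta_{i-1}\big]\le n_i^{-1/2}.$$
Therefore $\mathbb P(Y\le H(t)/8)\le e^{-H(t)/4}<e^{-m}$. By a union bound, some $\zeta$ has $Y>H(t)/8>m/2$ for every $g\in\mathcal G$. This proves the claim.

**Step 3. Disjoint bumps.** We show that $V(t)>16tm$ implies $\mathcal E_q(\mathcal G)\ge c(tm)^{1/q}$.

Shift the dyadic grid by a uniform vector in $[0,1)^d$. Call a cube $Q$ *light* if $2\ell_Q<\sup_Q\rho$. By the Lipschitz property, $\ell_Q<\rho$ throughout a light cube. Then (3) gives $\ell_Q^aP(Q)<t$.

The cube containing $x$ with side in $[\rho(x)/4,\rho(x)/2)$ is light. Hence the maximal light cubes partition $\mathbb R^d$, and the one containing $x$ has side in $[\rho(x)/4,\rho(x))$. This leaves two possible levels, which do not depend on the shift.

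Let the *core* $Q^\circ$ consist of the points of $Q$ at distance at least $\ell_Q/(8d)$ from its boundary. At a fixed level, $x$ lies outside the cores with probability at most $1/4$. So $x$ lies in a core at both possible levels with probability at least $1/2$. By Fubini's theorem, for some shift the numbers $v_Q=\ell_Q^aP(Q^\circ)<t$ sum to at least $V(t)$ over the maximal light cubes. Keep a finite subfamily with sum $V'\ge V(t)/2$.

Take tensor-product cutoffs $\varphi_Q$ supported inside $Q$ and equal to $1$ on $Q^\circ$, with $\|\ell_Q^\beta\varphi_Q\|_{(\beta)}\le C$. The constant is polynomial in $d$, because the transition has relative width of order $1/d$. For a suitable $c_2\ge c$, all functions
$$f_\zeta=c_2\sum_Q\zeta_Q\ell_Q^\beta\varphi_Q,\qquad\zeta_Q\in\{-1,1\},$$
belong to $\mathcal H^\beta$. Given $g$, let $\hat\zeta_Q$ be a sign that fits $g$ best on $Q^\circ$. Then
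$$\|f_\zeta-g\|^q_{L^q(P)}\ge c_2^q\sum_Qv_Q\mathbf 1\{\zeta_Q\ne\hat\zeta_Q\}.$$
We have $\sum_Qv_Q^2\le tV'$. For uniform signs, Hoeffding's inequality shows that the last sum is at most $V'/4$ with probability at most $e^{-V'/(8t)}<e^{-m}$. A union bound proves the claim.

**Step 4. Choosing the threshold.** Call $t$ *feasible* if $H(t)\le4m$ and $V(t)\le16tm$. The value $t=1$ is feasible, since then $\rho\equiv1$. If all values $t=2^{-i}$ are feasible, (5) gives $e_q(96m/\beta)=0$ and there is nothing to prove.

Otherwise, choose an infeasible $t$ for which $2t$ is feasible. Steps 2 and 3 give $\mathcal E_q(\mathcal G)\ge c(tm)^{1/q}$, while (5) at $2t$ gives $e_q(96m/\beta)\le C(32tm)^{1/q}$. The lemma follows. ∎

### B.2 Bounded weights

**Lemma 8 (Finite nets).** There are an absolute constant $C_*$ and sets $\mathcal G_{W,L}\subset\mathcal F(W,L)$ with $\log|\mathcal G_{W,L}|\le C_*d^2m(W,L)$ that have the following property. On $[-W^L,W^L]^d$, every member of $\mathcal F(W,L)$ is uniformly within $W^{-L}$ of a member of $\mathcal G_{W,L}$.

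*Proof.* Let $\bar W=\max(W,d)+1$. On this box, the neurons of layer $l$ are bounded by $\bar W^lW^L$. By induction, changing each parameter by at most $h$, within $[-1,1]$, changes these neurons by at most $l\bar W^lW^Lh$.

Round the parameters to multiples of $h=W^{-2L}/((L+1)\bar W^{L+1})$. There are at most $L+1$ possible depths and at most $3dW^2L$ parameters. Moreover, $\log(3/h)$ is at most an absolute constant times $dL\log W$. ∎

Since $\mathcal E_q(\mathcal G_{W,L})\le\mathcal E_q(\mathcal F(W,L))+2\Delta$, Lemma 2 proves Theorem 1(ii).

### B.3 Arbitrary weights

We use Warren's bound in the following form (Goldberg and Jerrum, 1995): $s\ge1$ real polynomials of degree at most $D\ge1$ in $K$ variables realize at most $(8eDs)^K$ vectors of signs in $\{-,0,+\}^s$. The two counts below follow that paper and Bartlett et al. (2019).

Let $g_1,\dots,g_M\in\mathcal F^*(K,L)$, $M\ge3$, be pairwise more than $\delta$ apart in $L^q(P)$. Let $x\sim P$, and let $u$ be independent and uniform on $(-1,1)$. For $i\ne j$, the indicators of $g_i(x)>u$ and $g_j(x)>u$ differ with probability
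$$\tfrac12\|g_i-g_j\|_{L^1(P)}\ge(\delta/2)^q.$$
By a union bound, some $n_0=\lceil2(2/\delta)^q\log M\rceil$ pairs $(x,u)$ distinguish all $M$ functions. Clipping does not affect these indicators.

Delete the neurons whose incoming weights and bias all vanish. At most $K$ hidden neurons remain, and there are at most $(K+d+2)^{2K}$ possible graphs. For a fixed graph, input and activation pattern, the preactivations and the output are polynomials of degree at most $K$ in the parameters.

We can apply Warren's bound once, to the at most $n_0(K+1)2^K$ polynomials from all activation patterns. Alternatively, we can apply it in $\min(K,L)+1$ successive layers, each time to at most $n_0(K+1)$ polynomials, with the earlier signs fixed. These counts give
$$\log M\le CK\min\{K+\log n_0,\ \min(K,L)\log(Kn_0)\}.$$
Now $\log n_0\le2+q\log(2/\delta)+\log\log M$. Also, $v\le A+B\log v$ implies $v\le2A+2B\log(2B)$. Hence $\log M\le Cqm^*$. A maximal separated family is a $\delta$-net, so Lemma 2 proves Theorem 1(iii). ∎

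## Appendix C. Proof of Theorem 2 and Corollary 1

Function norms in this appendix are those of $L^2(P)$.

### C.1 Proof of Lemma 3

For $|g|\le1$, put $D=g-f^*$ and $\ell_g=D(x)^2-2\xi D(x)$. Let $P_n\ell_g$ be the sample mean of $\ell_g$, and let $\gamma=1/(4(1+\sigma^2))$. Sub-Gaussianity and $|D|\le2$ give
$$\mathbb Ee^{-\gamma\ell_g}\le\mathbb Ee^{-\gamma D^2/2}\le e^{-\gamma\|D\|^2/4}.$$
By the choice of the penalty,
$$\sum_{W,L}|\mathcal G_{W,L}|e^{-\gamma n\operatorname{pen}(W,L)}\le\sum_{W\ge2,\,L\ge1}e^{-W^2L^2}\le1.$$
Bounding a supremum of exponentials by their sum and applying Jensen's inequality, we get
$$\mathbb E\sup_{W,L}\ \max_{g\in\mathcal G_{W,L}}\Big\{\tfrac14\|g-f^*\|^2-P_n\ell_g-\operatorname{pen}(W,L)\Big\}\le0.$$

Let $(\hat W,\hat L)$ be the pair selected by $\hat f=\hat f_{\mathcal M}$. A member of $\mathcal G_{\hat W,\hat L}$ differs from $\hat f$ by at most $\eta(x)=R^{-1}+2\cdot\mathbf 1\{\|x\|>R\}$. Replacing one by the other changes $\ell_g$ by at most $(4+2|\xi|)\eta(x)$, and the squared error by at most $4\mathbb E\eta$. Hence
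$$\tfrac14\mathbb E\|\hat f-f^*\|^2\le\mathbb E\big[P_n\ell_{\hat f}+\operatorname{pen}(\hat W,\hat L)\big]+(5+2\sigma)\mathbb E\eta.$$
By minimality, the first expectation on the right is at most $\|g-f^*\|^2+\operatorname{pen}(W,L)$ for any fixed $(W,L)\in\mathcal M$ and $g\in\mathcal F(W,L)$. ∎

### C.2 Proof of Theorem 2

For (i), apply Lemma 3 with $\mathcal M=\{(C_1W,C_2dL)\}$ and $R=W^L$, followed by Theorem 1(i).

For (ii), given $m$, take $W=2$ and $L=\lceil\max\{\sqrt m,\log_2R\}\rceil$. Then $m(W,L)\ge m$ and $W^L\ge R\ge n$. Use the pair $(C_1W,C_2dL)$ in Lemma 3. Its penalty is at most $C(1+\sigma^2)(m+\log^2R)/n$, and Theorem 1(i) bounds its approximation error.

For (iii), put $\bar{\mathcal R}=n^{-1}\sum_{i<n}\mathcal R_i$, which is at least $\max\{\mathcal R_n,1/n\}$. Let $f_1,\dots,f_M\in\mathcal H^\beta$ be pairwise more than $\epsilon=4\bar{\mathcal R}^{1/2}$ apart. Let $\Theta$ be a uniform index, and let $\mathcal D_i$ denote the first $i$ observations generated by $f_\Theta$.

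Some estimator based on $\mathcal D_n$ has worst-case risk at most $2\bar{\mathcal R}$. By Markov's inequality, rounding it to the nearest $f_j$ recovers $\Theta$ with probability at least $1/2$. Fano's inequality gives $\log M\le2I(\Theta;\mathcal D_n)+2$.

Mutual information is at most the mean Kullback–Leibler divergence to any predictive distribution. Using $N(\tilde f_i(x_{i+1}),\sigma^2)$, with $\tilde f_i$ an arbitrary estimator based on $\mathcal D_i$, we obtain
$$I(\Theta;\mathcal D_n)=\sum_{i<n}I(\Theta;y_{i+1}\mid\mathcal D_i,x_{i+1})\le\frac1{2\sigma^2}\sum_{i<n}\mathcal R_i.$$
Thus $\log M\le m_0:=2+n\bar{\mathcal R}/\sigma^2$. A maximal separated family is an $\epsilon$-net, so Lemma 2 gives $e_2(96m_0/\beta)\le C\epsilon$. Therefore
$$\Psi_n\le C(\epsilon^2+m_0/n)\le C(1+\sigma^{-2})\bar{\mathcal R}.\qquad∎$$

### C.3 Proof of Corollary 1

For (a), Markov's inequality gives $P(\|x\|>R)=O(1/n)$. Theorem 2 then bounds the risk by a constant times $n^{-1}\sum_{i<n}\mathcal R_i+n^{-1}\log^4n$. This is $O(n^{-a}\log^bn)$ because $a<1$.

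For (b), the remainders in Theorem 1 and Lemma 3 are $O(W^{-\nu'L})$ for some $\nu'>0$. Since $m(W,L)\le W^3L^2$, they are at most any prescribed multiple of $m(W,L)^{-2\beta/p}$ once $L$ is large, uniformly in $W\ge2$. Apply Theorem 1(i) to $(\lfloor W/C_1\rfloor,\lfloor L/(C_2d)\rfloor)$ and Theorem 1(ii) to $(W,L)$. This gives the approximation rate.

Lemma 3 now gives the risk bound $O(n^{-a})$ with $a=2\beta/(2\beta+p)$. In particular $\mathcal R_n\lesssim n^{-a}$. Theorem 2(iii) gives $\sum_{i<n}\mathcal R_i\gtrsim n^{1-a}$. For a sufficiently large fixed integer $A$, monotonicity therefore yields
$$An\mathcal R_n\ge\sum_{i<An}\mathcal R_i-\sum_{i<n}\mathcal R_i\gtrsim n^{1-a}.$$

Finally, $\mathcal F(W_0,L)$ has $O(L)$ parameters and error $O(L^{-2\beta/p})$. Conversely, Theorem 1(iii) with $\delta=2^{-K}$ gives error $\gtrsim K^{-2\beta/p}$ at every depth, for all large $K$. ∎

## Appendix D. Proof of Theorems 3 and 4

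### D.1 Gaussian design

A cube of side $r$ has Euclidean diameter $r\sqrt d$. In the eigenbasis of $\Sigma$ it lies in a box with sides $r\sqrt d$, so its mass is at most $1/\Pi(r\sqrt d)$.

Put $h=\lceil\log_2\sqrt d\rceil$. If $P(S_{j+h})\ge1/2$ for all $0\le j\le J$, the covers use at least $M_J/2$ cubes. With only $M_J/3$ cubes, one of these sets has mass below $1/2$. Hence $e_2(M_J/3)^2\ge2^{-2(J+h)\beta}/2$.

For the upper bound, put $\rho_i^2=2\log(2d)+6\beta i\log2$. Choose an integer $h'\ge0$ with $2^{h'}\le C$ such that $4\rho_i\sqrt d\le2^{h'+\lfloor i/2\rfloor}$ for all $i\ge0$. If $J<h'$, the claim follows from $e_2(0)\le C$.

Otherwise, for $0\le j\le J-h'$ put $i=J-h'-j$. Let $S_j$ be the box $\{|z_l|\le\rho_i\lambda_l\text{ for all }l\}$ in the eigenbasis, and let the later sets be empty. Then $P(S_j^c)\le2de^{-\rho_i^2/2}=2^{-3\beta i}$, so
$$\sum_{j\ge0}2^{-2j\beta}P(S_j^c)\le C2^{-2J\beta}.$$
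Tile $S_j$ in the eigenbasis with cubes of side $2^{-j}/\sqrt d$. Each lies in an axis-parallel cube of side $2^{-j}$. Therefore
$$N_{2^{-j}}(S_j)\le\Pi\big(2^{-j}/(4\rho_i\sqrt d)\big)\le\Pi\big(2^{-(J-\lceil i/2\rceil)}\big).$$
Each index $J-\lceil i/2\rceil$ occurs at most twice, so the total is at most $2M_J$.

If $\lambda_i\le e^{-\theta i}$, then $\log\Pi(e^{-u})\le\sum_{i\ge1}(u-\theta i)_+\le u^2/(2\theta)$ for $u\ge0$. With $u=J\log2$, the inequality $J^2-j^2\ge(J-j)^2$ gives $M_J\le C_\theta e^{u^2/(2\theta)}$.

Take the largest $J$ with $u^2/(2\theta)+2\beta u\le\log n$. Then $M_J/n\le C_\theta e^{-2\beta u}$ and $u\ge\sqrt{2\theta\log n}-2\beta\theta-\log2$. Since $P(\|x\|>n)\le d/n^2$, Theorem 2(ii) completes the proof. ∎

### D.2 Multifractal and heavy-tailed designs

Arrange the numbers $v_Q=\ell_Q^{2\beta}P(Q)$, over all dyadic cubes, as $v_1\ge v_2\ge\cdots$. For integers $m$,
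$$\sum_{i>2^dm}v_i\le e_2(m)^2\le\sum_{i>m}v_i.$$
The upper bound keeps the first $m$ cubes. The lower bound holds because a closed cube of side $2^{-j}$ meets at most $2^d$ dyadic cubes of level $j$. Consequently, for $0<s<1$,
$$\#\{Q:v_Q>t\}\asymp t^{-s}\text{ as }t\to0\quad\Longrightarrow\quad e_2(m)^2\asymp m^{1-1/s}.\tag{6}$$

**Part (a).** The function $(a^s+(1-a)^s)^d4^{-\beta s}$ decreases from $2^d$ to $4^{-\beta}$ on $[0,1]$, so $s$ is well defined. The inequality $a^s+(1-a)^s<2^{1-s}$ gives $p<d$.

By the choice of $s$, the values $v^s$ of the children of $Q$ sum to $v_Q^s$. For $t<1$, the cubes with $v_Q>t$ are the internal nodes of a finite full $2^d$-ary tree. Its leaves satisfy $a^d4^{-\beta}t<v_Q\le t$ and $\sum v_Q^s=1$. Thus the numbers of leaves and of internal nodes are both of order $t^{-s}$, and (6) applies.

Now suppose $N_r(S)\le m$ with $m\ge1$, and let $j$ be minimal with $2^{dj}\ge2^{d+2}m$. If $r>2^{-j}$, then $r^{2\beta}\gtrsim m^{-2\beta/d}$. Otherwise $S$ meets at most a quarter of the level-$j$ cubes in $[0,1)^d$. At least half of those cubes have mass at least $(a(1-a))^{dj/2}$. Hence
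$$P(S^c)\ge\tfrac14(4a(1-a))^{dj/2}\ge\tfrac142^{-2\beta j}\gtrsim m^{-2\beta/d}.$$

**Part (b).** At level $j$, we have $v_Q\asymp2^{-j(d+2\beta)}(1+\|y_Q\|)^{-d-\nu}$. Put $t_j=t2^{j(d+2\beta)}$. The number of cubes of this level with $v_Q>t$ vanishes when $t_j$ exceeds a constant. It is always at most a constant times
$$2^{jd}t_j^{-d/(d+\nu)}=t^{-d/(d+\nu)}\,2^{jd(\nu-2\beta)/(d+\nu)},$$
and it has this order when $t_j$ is below a small constant. The sum over $j$ is geometric. It has order $t^{-s}$ with $s=d/(d+\min\{\nu,2\beta\})$, so (6) gives the stated profile.

Finally, a set with $N_r(S)\le m$ has volume at most $mr^d$. It misses at least half of the centered cube of volume $2(1+mr^d)$, so $P(S^c)\gtrsim(1+mr^d)^{-\nu/d}$. Considering $r\le m^{-1/p'}$ and $r>m^{-1/p'}$ separately gives $r^{2\beta}+P(S^c)\gtrsim m^{-2\beta/p'}$. ∎
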